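# How far a truncated Legendre–Fenchel transformation is from a gradient map: sharp exponents for differentiable first-order solvers in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The bi-Lipschitz neural network of Kinoshita and Toyoizumi is the gradient of a convex conjugate, but it is evaluated by an optimizer that stops after finitely many steps. We determine how much of the gradient structure can survive. For a core function with condition number $\kappa$ and a budget of $\kappa^\chi$ gradient queries, $\chi>1$, the best convex bound on the numerical range of the Jacobian is a lens of half-angle $\pi/(2\chi)$, asymptotically for large $\kappa$ and small constant error. The lower bound holds in high dimension for all deterministic, adaptive first-order solvers with Lipschitz output whose update rules are almost everywhere differentiable and do not repeat queries. An averaged fractional gradient method attains it in every dimension while keeping the bi-Lipschitz constants exact. This gives the optimal Jacobian asymmetry, and the exact exponent of $\kappa$ needed for $N$-cyclic monotonicity as a function of $N$ and of the network's distortion.

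## 1 Introduction

### 1.1 Background

Kinoshita and Toyoizumi (2024) control the sensitivity of a neural network through convex duality. Given a $1/\beta$-strongly convex network $F$, their bi-Lipschitz neural network (BLNN) is

$$f^*(x)=\nabla F^*(x)+\alpha x,\qquad \nabla F^*(x)=\operatorname{argmax}_y\{\langle y,x\rangle-F(y)\}.$$

This map is $(\alpha,\alpha+\beta)$-bi-Lipschitz. It is also the gradient of a convex function, which makes its Jacobian symmetric and connects the model to optimal transport.

An implementation replaces the maximizer by the output of a solver. For gradient descent, their Theorem 3.5 gives a finite-time Lipschitz bound, and the inverse Lipschitz counterpart is left open in their Appendix C.2.2. It is natural to hope that a good solver recovers all the properties of $f^*$ about as fast as it recovers its values. We show that this is possible for the two constants, but that the gradient structure is far more expensive.

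### 1.2 Contributions

Let $\kappa$ be the condition number of $F$ and $D=(\alpha+\beta)/\alpha$ the distortion. Our main result is a pair of matching bounds on the numerical range of the Jacobian (Theorems 3.2 and 3.3). The lower bound concerns the deterministic regular solvers of Section 2.1, with Lipschitz output, sufficiently small constant error, and dimension polynomially larger than the number of queries. In this setting, two consequences follow as $\kappa\to\infty$ and then the error tends to zero.

- With $\kappa^\chi$ queries, $\chi>1$, the least worst-case asymmetry $\|J-J^\top\|$ of the Jacobian tends to $\beta\tan\frac{\pi}{4\chi}$.
- Making the network an optimal transport map on every batch of $N$ inputs costs $\kappa^{\chi_N(D)+o(1)}$ queries, where

$$\chi_N(D)=\max\Big\{1,\frac{\pi}{2\theta_N(D)}\Big\},\qquad \theta_N(D)=2\arctan\Big(\frac{\sqrt D+1}{\sqrt D-1}\tan\frac{\pi}{2N}\Big).\tag{1}$$

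For $D=\infty$, the fraction involving $D$ is read as $1$.

We also answer the question about inverse Lipschitzness. Over the class of smooth strongly convex functions, the original forward pass can fail to be injective after arbitrarily many steps when $\alpha<\beta$ and $\kappa$ is large. Our solver retains both constants exactly.

**Organization.** Section 2 sets up the model and reviews earlier work. Section 3 states the bounds, and Section 4 derives their consequences. The main proofs are in the appendices.

**Notation.** Norms are Euclidean or operator norms, and $\langle u,v\rangle=u^*v$. The numerical range of a matrix is $W(J)=\{\xi^*J\xi:\xi\in\mathbb C^d,\ \|\xi\|=1\}$. The closed sector $\{z:|\arg z|\le\theta\}\cup\{0\}$ is written $\Sigma_\theta$.

## 2 Preliminaries

### 2.1 Definitions

Let $\mathcal F_\kappa$ be the set of $C^2$ functions on $\mathbb R^d$ with $\beta^{-1}I\preceq\nabla^2F\preceq\gamma I$, where $\kappa=\beta\gamma>1$.

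**Definition 2.1 (solver).** A solver with $T\ge1$ queries consists of Borel maps $Q_1,\dots,Q_{T+1}$, which may depend on $d,\beta,\gamma$. It computes

$$y_t=Q_t\big(x,(F(y_s),\nabla F(y_s))_{s<t}\big)$$

and returns $Y_F(x)=y_{T+1}$. Its *transcript* is $x$ together with the $T$ answers. A transcript is *good* if every $Q_t$ is differentiable there and $y_1,\dots,y_T$ are distinct. The solver is

- *regular* if Lebesgue-almost every transcript is good;
- *$\epsilon$-accurate* if $\|Y_F(x)-\nabla F^*(x)\|\le\epsilon\beta\|x-\nabla F(0)\|$ for all $x$ and all $F\in\mathcal F_\kappa$;
- *$L$-stable* if $Y_F$ is $L\beta$-Lipschitz for all $F\in\mathcal F_\kappa$.

Regularity allows momentum, coordinatewise step sizes, learned updates, branching and rounding. We make no linear-span assumption and place no bound on the derivatives of the $Q_t$.

**Definition 2.2 (range).** The *range* $\mathcal W\subset\mathbb C$ of a solver is the closed convex hull of the sets $W(J)$, where $J$ is the Jacobian of $Y_F$ at a point of differentiability and $F\in\mathcal F_\kappa$.

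For the exact map $\nabla F^*$, this set would be the real interval $[1/\gamma,\beta]$.

**Definition 2.3 (lens).** For $l<r$ and $0<\theta\le\pi/2$, let

$$\mathcal L_\theta(l,r)=\{z:(z-l)\overline{(r-z)}\in\Sigma_\theta\}.$$

This convex set is bounded by two circular arcs that meet the real axis at $l$ and $r$ at angle $\theta$. Its highest point is $\frac{l+r}2+i\frac{r-l}2\tan\frac\theta2$. Lenses with the same angle are homothetic, so $\mathcal L_\theta(l,r)+\mathcal L_\theta(l',r')=\mathcal L_\theta(l+l',r+r')$.

### 2.2 Desired Features of a Truncated Forward Pass

We measure gradient structure in two ways. The *asymmetry* of a solver is

$$\sup\|J-J^\top\|=2\sup_{z\in\mathcal W}|\operatorname{Im}z|,$$

with $J$ as in Definition 2.2. It vanishes if every $Y_F$ is a gradient.

A map $f$ is *$N$-cyclically monotone* if

$$\sum_{l\in\mathbb Z/N}\langle f(x^l),x^l-x^{l+1}\rangle\ge0\quad\text{for all }x^0,\dots,x^{N-1}.$$

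Equivalently, $x^l\mapsto f(x^l)$ is an optimal assignment for the quadratic cost on every batch of $N$ points. The case $N=2$ is monotonicity. A continuous map has this property for every $N$ exactly when it is the gradient of a convex function (Rockafellar, 1966).

The Jacobian of an $N$-cyclically monotone map satisfies

$$W(J)\subset\Sigma_{\pi/N}\tag{2}$$

(Asplund, 1970). Indeed, for $N\ge3$ the cycle $x^l=x+t\operatorname{Re}(e^{2\pi il/N}\xi)$ has sum $\frac N2t^2\operatorname{Re}[(1-e^{-2\pi i/N})\xi^*J\xi]+o(t^2)$, and one applies this to $\xi$ and $\bar\xi$. The case $N=2$ is immediate.

### 2.3 Related Works

**Truncated solvers.** The closest result is Theorem 3.5 of Kinoshita and Toyoizumi (2024). Scieur et al. (2022) and Mehmood et al. (2026) study convergence of unrolled Jacobians. Attia and Koren (2021) make Nesterov's method unstable by varying the curvature along its trajectory, a device we also use. Pasechnyuk-Vilensky and Takáč (2026) analyze time-varying Hessians in Chebyshev methods. Reehorst and Schniter (2019) show the importance of Jacobian symmetry for denoisers. These results do not give the number of queries needed for an approximately symmetric Jacobian.

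**Tools.** Our separation argument is a form of the $(D,G)$-scalings of robust control (Fan et al., 1991; Meinsma et al., 2000); see Lessard et al. (2016) for related certificates in optimization. Logarithmic relations between the symmetric and skew parts of triangular matrices are classical (Kahan, 1973). Lemma A.3 plays that role here, with a different angle for each coordinate. Conditioning a randomly rotated instance on adaptive queries is standard in matrix-vector lower bounds (Simchowitz et al., 2018). Fractional differences and time-fractional gradient methods appear in Lubich (1986), Li and Liu (2019), and Hai and Rosenfeld (2019).

## 3 The Range of a Truncated Forward Pass

### 3.1 Loss of Injectivity under Gradient Descent

Kinoshita and Toyoizumi use the iteration $y_{t+1}=y_t+\frac{\beta}{t+1}(x-\nabla F(y_t))$. We start it at $y_0=0$.

**Proposition 3.1.** *Let $0\le\alpha<\beta$ and $d=2$. For every sufficiently large $\kappa$ and all sufficiently large $T$, there is $F\in\mathcal F_\kappa$, depending on $T$, for which $x\mapsto y_T(x)+\alpha x$ is not injective.*

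The proof is in Appendix C. Thus the finite-time Lipschitz bound has no inverse Lipschitz counterpart that is uniform over $\mathcal F_\kappa$.

### 3.2 A Lower Bound for Regular Solvers

**Theorem 3.2.** *For every $L\ge1$ and $\delta\in(0,1/2)$ there is $c>0$ with the following property. Let a regular, $c$-accurate, $L$-stable solver make $T$ queries in dimension $d\ge T^7/c$. Then $T\ge c\kappa$. Moreover, for every $\theta\in(0,\pi/2]$,*

$$T\le(c\kappa)^{\pi/(2\theta)}\quad\Longrightarrow\quad\mathcal W\supseteq\mathcal L_\theta\big(\delta\beta,(1-\delta)\beta\big).$$

Appendix A contains the proof. We first extract a recursion with scalar coefficients from the solver. Any half-plane containing its range has a certificate that assigns an angle to each query. Causality forces queries with small angles to have almost no influence. The certificate therefore remains nearly valid for complex curvatures, where analytic continuation identifies the response of the solver with that of the exact conjugate. These responses fill the lens.

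### 3.3 Construction of a Matching Forward Pass

Fix $\theta\in(0,\pi/2]$ and put $\nu=2\theta/\pi$. Define $w_k\ge0$ by $1-(1-\zeta)^\nu=\sum_{k\ge1}w_k\zeta^k$. For a parameter $\tau\in(0,1/2)$, set

$$\lambda=\kappa^{-1/\nu},\qquad q=1-\lambda,\qquad\rho=1-\tau\lambda,\qquad b=1-1/\kappa .$$

Then $\sum_kw_k=1$ and $\sum_kw_kq^k=b$.

> **Algorithm 1: averaged fractional gradient descent**
>
> 1. Set $v_s=-\nabla F(0)/\gamma$ for all $s\le0$.
> 2. For $t=1,\dots,n$, compute
> $$y_t=\frac x\gamma+\frac1b\sum_{k\ge1}w_kq^kv_{t-k},\qquad v_t=y_t-\frac{\nabla F(y_t)}\gamma .$$
> 3. Return $Y_F(x)=x/\gamma+\sum_{t=1}^na_t^2v_t$, where $a_t\propto\rho^{-t}$ and $\sum_ta_t^2=1$.

The tail of the sum in Step 2 is a known scalar times $v_0$. For $\theta=\pi/2$, this is gradient descent with an exponentially weighted average.

**Theorem 3.3.** *For every $\delta\in(0,1)$ there are $\tau$ and $C$ such that the following holds for all $d$, $\kappa>1$, $\theta\in(0,\pi/2]$ and $\epsilon\in(0,1)$. With a suitable $n$, Algorithm 1 is regular and $\epsilon$-accurate, makes at most $C\kappa^{\pi/(2\theta)}\log(2/\epsilon)$ queries, and satisfies:*

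1. *$Y_F+\alpha\,\mathrm{id}$ is $(\alpha+1/\gamma,\alpha+\beta)$-bi-Lipschitz for every $\alpha\ge0$ and $F\in\mathcal F_\kappa$.*
2. *$\mathcal W\subseteq\mathcal L_\theta(0,(1+\delta)\beta)$.*
3. *$Y_F+\alpha\,\mathrm{id}$ is $N$-cyclically monotone for every $F\in\mathcal F_\kappa$ whenever $\theta\le\theta_N\big(1+(1+\delta)\beta/\alpha\big)$.*

The proof is in Appendix B. Part 3 concerns cycles of any diameter, so it needs an argument beyond the Jacobian bound.

### 3.4 Discussion

Theorem 3.2 is a worst-case oracle bound. Its hard functions have rapidly varying Hessians, and we do not claim that they are small input convex networks. It does not cover randomized solvers, Hessian oracles, or access to the weights of $F$. The dimension requirement is not optimized.

Algorithm 1 needs an upper bound on $\gamma$ and stores its past iterates; we count only oracle calls. The two theorems match in the exponent of $\kappa$. They do not determine the optimal dependence on $\epsilon$.

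## 4 Applications

### 4.1 Jacobian Asymmetry

**Corollary 4.1.** *Under the hypotheses of Theorem 3.2, if $\kappa>1/c$, the asymmetry is at least*

$$(1-2\delta)\,\beta\tan\frac{\pi\log(c\kappa)}{4\log T}.$$

*Conversely, fix $\chi>1$ and $\epsilon,\delta\in(0,1)$. For large $\kappa$, Algorithm 1 is $\epsilon$-accurate with at most $\kappa^\chi$ queries and has asymmetry at most $(1+2\delta)\beta\tan\frac\pi{4\chi}$.*

*Proof.* Use the height of the lens. In Theorem 3.2, take $\theta=\pi\log(c\kappa)/(2\log T)$. In Theorem 3.3, take $\theta$ slightly larger than $\pi/(2\chi)$. ∎

The values of $\nabla F^*$ can be computed with error exponentially small in $T$, whereas the worst-case asymmetry in high dimension decreases only like $1/\log T$. In particular, for $\kappa>1/c$, a regular, $c$-accurate, $L$-stable solver that always returns an exact gradient map needs more than $(cd)^{1/7}$ queries.

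### 4.2 Cyclic Monotonicity and Distortion

**Corollary 4.2.** *Fix $\alpha\ge0$, $\beta>0$, $N\ge2$, $L\ge1$ and $\eta>0$. Let $\chi=\chi_N(D)$ be given by (1). There are $c,C>0$, independent of $\kappa$ and $d$, such that:*

1. *For every $\epsilon\in(0,1)$, an $\epsilon$-accurate solver with at most $C\kappa^{\chi+\eta}\log(2/\epsilon)$ queries makes $Y_F+\alpha\,\mathrm{id}$ both $(\alpha,\alpha+\beta)$-bi-Lipschitz and $N$-cyclically monotone for all $F\in\mathcal F_\kappa$.*
2. *If a regular, $c$-accurate, $L$-stable solver with $d\ge T^7/c$ makes $Y_F+\alpha\,\mathrm{id}$ $N$-cyclically monotone for all $F\in\mathcal F_\kappa$, then $T\ge c\kappa^{\chi-\eta}$.*

*Proof.* For part 1, apply Theorem 3.3 with $\theta=\pi/(2\chi+2\eta)$ and small $\delta$.

For part 2, the case $\chi-\eta\le1$ follows from $T\ge c\kappa$. Otherwise, let $\theta=\pi/(2\chi-2\eta)>\theta_N(D)$. For $0<l<r$ and $z=\sqrt{lr}\,e^{i\phi}$,

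$$\frac{z-l}{r-z}=\sqrt{\frac lr}\,\frac{\omega}{\bar\omega},\qquad\omega=(\sqrt r-\sqrt l)\cos\tfrac\phi2+i(\sqrt r+\sqrt l)\sin\tfrac\phi2 .$$

Hence $\mathcal L_\theta(l,r)\not\subset\Sigma_{\pi/N}$ whenever $\theta>\theta_N(r/l)$. For small $\delta$, this applies to $l=\alpha+\delta\beta$ and $r=\alpha+(1-\delta)\beta$. But $\alpha+\mathcal W\subset\Sigma_{\pi/N}$ by (2). Theorem 3.2 therefore forces $T>(c\kappa)^{\chi-\eta}$, and we decrease $c$. ∎

For example, at distortion $D=4$ the exponent is $1$ for $N\le4$, about $1.46$ for $N=8$, and about $5.37$ for $N=32$. For fixed $D$ it grows like $\frac N2\cdot\frac{\sqrt D-1}{\sqrt D+1}$.

## 5 Conclusion

The finite-time guarantee for the BLNN can be strengthened to exact bi-Lipschitzness at a linear convergence rate. For regular, stable first-order solvers in high dimension, its gradient structure is limited by a lens whose angle is determined by $\log\kappa/\log T$. The distortion chosen by the user consequently sets the exponent in the cost of $N$-cyclic monotonicity. Whether randomization, or a number of queries polynomial in the dimension, can avoid this cost remains open.

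## Appendix A: Proof of the Lower Bound

In all appendices we rescale so that $\beta=1$ and $\gamma=\kappa$. A symmetric or Hermitian matrix is *admissible* if its spectrum lies in $[1,\kappa]$, and *strictly admissible* if it lies in $(1,\kappa)$.

### A.1 Prescribing Hessians

**Lemma A.1.** *Let $F\in\mathcal F_\kappa$ have strictly admissible Hessians at distinct points $y_1,\dots,y_T$, and let $H_1,\dots,H_T$ be strictly admissible real matrices. We can modify $F$ in arbitrarily small neighborhoods of these points, remaining in $\mathcal F_\kappa$, so that its values and gradients at the points are unchanged and $\nabla^2F(y_t)=H_t$.*

*Proof.* Treat one point at a time, placed at the origin, and let $E=H_t-\nabla^2F(0)$. Take a smooth $\psi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put $\psi(y)=\psi_0(\tau\log(\|y\|/s))$ and add $\frac12\psi(y)y^\top Ey$ to $F$.

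Both $\|y\|\|\nabla\psi\|$ and $\|y\|^2\|\nabla^2\psi\|$ are $O(\tau)$. On $\|y\|\le s$, the new Hessian is therefore

$$(1-\psi)\nabla^2F(0)+\psi H_t+O(\tau)+o_{s\to0}(1).$$

It is admissible for small $\tau$ and $s$. ∎

### A.2 Reduction to Scalar Coefficients

A *linear model* consists of real numbers $m$ and $a_{ts}$, $0\le s<t\le T+1$, and the equations

$$y_t=a_{t0}x+\sum_{1\le s<t}a_{ts}(g_s-my_s).\tag{3}$$

For square matrices $\mathbf H=(H_1,\dots,H_T)$ of any common size, let $j(\mathbf H)$ be the matrix mapping $x$ to $y_{T+1}$ when $g_t=H_ty_t$. The *values* of the model are the points of $W(j(\mathbf H))$, for admissible Hermitian $H_t$ of size $T+1$.

**Proposition A.2.** *Given $L\ge1$ and $k\ge2$, there is $C$ with the following property. Let $h_1,\dots,h_k\in(1,\kappa)$ be distinct. Consider a regular, $\epsilon$-accurate, $L$-stable solver with $\epsilon\le1$ and $\eta:=CT^3/\sqrt d\le1$. There is a linear model whose values are within $\eta$ of $\mathcal W$ and which satisfies*

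$$|j(h_i,\dots,h_i)-1/h_i|\le C\epsilon+\eta\qquad(1\le i\le k).$$

*Proof.* Implied constants depend only on $k$ and $L$.

**Step 1: Jacobians at a good transcript.** Fix a good transcript produced by a function with strictly admissible Hessians. Differentiate the solver's equations, and eliminate derivatives of function values using $\mathrm dF(y_s)=\langle\nabla F(y_s),\mathrm dy_s\rangle$. This gives

$$\mathrm dy_t=K_{t0}\,\mathrm dx+\sum_{1\le s<t}K_{ts}H_s\,\mathrm dy_s,$$

where $H_s=\nabla^2F(y_s)$ and the matrices $K_{ts}$ depend only on the transcript. Define

$$R_{ts}(\mathbf H)=\sum_{l\ge0}\ \sum_{s<t_1<\dots<t_l<t}K_{tt_l}H_{t_l}\cdots H_{t_1}K_{t_1s},$$

where the term with $l=0$ is $K_{ts}$. The output Jacobian is $J(\mathbf H)=R_{T+1,0}(\mathbf H)$. By Lemma A.1 and continuity,

$$\|J(\mathbf H)\|\le L,\qquad W(J(\mathbf H))\subset\mathcal W\tag{4}$$

for all admissible real $\mathbf H$.

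Let $\rho_{ts}=\max_{\mathbf H}\|R_{ts}(\mathbf H)\|$ over these tuples, and let $r=(\kappa-1)/2$. We claim that

$$r\rho_{tu}\rho_{us}\le\rho_{ts}\qquad(s<u<t).\tag{5}$$

The part of $R_{ts}$ involving $H_u$ is $R_{tu}H_uR_{us}$. Its outer factors depend on disjoint sets of Hessians, so their norms can be maximized simultaneously. Choose a symmetric orthogonal $O$ mapping a top left singular vector of $R_{us}$ to a top right singular vector of $R_{tu}$. The choices $H_u=\frac{\kappa+1}2I\pm rO$ give values of $R_{ts}$ at distance $2r\rho_{tu}\rho_{us}$. This proves (5).

**Step 2: compression.** Let $H^0$ be admissible, and let $P$ be a $d\times n$ isometry with $H^0P=mP$. Put $G_{ts}=R_{ts}(H^0,\dots,H^0)$. Suppose that

$$a_{ts}I=P^\top G_{ts}P+E_{ts},\qquad\|E_{ts}\|\le\varepsilon_{ts}\rho_{ts}.$$

For real admissible $mI+Z_t$, the matrices $H^0+PZ_tP^\top$ are admissible. We claim that

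$$\big\|j\big((mI+Z_t)_t\big)-P^\top J\big((H^0+PZ_tP^\top)_t\big)P\big\|\le L\big(e^{4\sum\varepsilon_{ts}}-1\big).\tag{6}$$

Expanding around $H^0$ expresses $P^\top R_{ts}P$ as a sum over chains with links $P^\top GP$ and nodes $Z$. The same sum with links $aI$ gives $j$. Expand each such link as $P^\top GP+E$, and group terms by their set of $E$-links.

In a group with $l$ such links, each remaining stretch sums to some $P^\top RP$. The group is thus a single product with at most $2l$ nodes, each of norm at most $2r$. By (4) and (5), its norm is at most $4^lL\prod\varepsilon_{ts}$, with the product over its $E$-links. Summing over nonempty sets proves (6).

**Step 3: a random instance.** Let $x\sim N(0,I_d)$. Independently, let $H$ be a Haar-rotated symmetric matrix with eigenvalues $h_i$ and eigenspaces $E_i$ of dimensions $d_i\ge\lfloor d/k\rfloor$.

Let $\mathcal V$ be the space of polynomials of degree at most $2T$, multiplied by $e^{-\|y\|^2}$. Choose $\varphi$ independently and uniformly from

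$$\{\varphi\in\mathcal V:\ \sup\|\nabla\varphi\|\le\tau,\ \sup\|\nabla^2\varphi\|\le\tau\},$$

and set $F(y)=\frac12y^\top Hy+\varphi(y)$. Take $\tau\le1$ so small that all Hessians are strictly admissible and $T\tau L/r\le d^{-1/2}$.

The transcript is almost surely good. To see this, first give $\varphi$ a nondegenerate Gaussian law on $\mathcal V$. This space interpolates arbitrary values and gradients at any $T$ distinct points. If the transcript before query $t$ has a density, regularity makes $y_t$ a new point almost surely. The next answer is then conditionally a nondegenerate Gaussian. By induction, the whole transcript has a density. The conclusion passes to the uniform law by absolute continuity.

Let $V$ be the span of $x$, the queries and the gradient answers, so $\dim V\le2T+1$. Given the transcript, the law of $(H,\varphi)$ is invariant under the orthogonal group of $V^\perp$. Here we use a standard fact: conditioning a law invariant under a compact group on an equivariant statistic leaves it invariant under the stabilizer of the observed value. Apply this successively to the answers, each time first restricting to the transformations that fix the new query.

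**Step 4: a random frame.** Put $m=h_1$ and $n=2T+2+k$. Choose, uniformly and independently,

- unit vectors $e_i\in E_i\cap V^\perp$ for $2\le i\le k$;
- an orthonormal family $e_1,e_{k+1},\dots,e_n$ in $E_1\cap V^\perp$.

For large $C$, these spaces have dimension at least $d/(2k)\ge n$. Define

$$P=[e_1,\dots,e_n],\qquad Z^\circ=\operatorname{diag}(h_1-m,\dots,h_k-m,0,\dots,0),\qquad H^0=H-PZ^\circ P^\top .$$

The columns of $P$ lie in $U=\ker(H^0-mI)\cap V^\perp$. Given the transcript, the law of $(H^0,P)$ is invariant under $O(V^\perp)$. The stabilizer of $H^0$ contains $O(U)$. Hence, given also $H^0$, the matrix $P$ is a uniformly random isometry into $U$.

Set $a_{ts}=\operatorname{tr}(\Pi_UG_{ts})/\dim U$, where $\Pi_U$ is the orthogonal projection. The second and fourth moments of a uniform unit vector show that each entry of $P^\top G_{ts}P-a_{ts}I$ has conditional mean square at most $2\rho_{ts}^2/\dim U$. Taking the least possible $\varepsilon_{ts}\ge0$ in Step 2, we obtain

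$$\mathbb E\sum\varepsilon_{ts}=O(T^2n/\sqrt d)=O(T^3/\sqrt d).\tag{7}$$

**Step 5: accuracy of the Jacobian.** For a Lipschitz vector field $v$ and standard Gaussian $x$, the second-order Stein identity (Bellec and Zhang, 2021) states that

$$\mathbb E(\langle x,v\rangle-\operatorname{div}v)^2=\mathbb E\|v\|^2+\mathbb E\operatorname{tr}\big((\nabla v)^2\big).$$

Apply it, given $(H,\varphi)$, to $v=\Pi_{E_i}(Y_F(x)-H^{-1}x)$. We have $\|v\|\le\epsilon\|x\|+2$ and $\|\nabla v\|\le L+1$. Thus $\mathbb E|\operatorname{div}v|=O(\epsilon d+\sqrt d)$, or

$$\mathbb E\big|d_i^{-1}\operatorname{tr}(\Pi_{E_i}\nabla Y_F(x))-1/h_i\big|=O(\epsilon+d^{-1/2}).$$

By (5), replacing the Hessians one at a time by $H$ changes the Jacobian by at most $T\tau L/r$. Passing from the normalized trace on $E_i$ to that on $E_i\cap V^\perp$ costs $O(T/d)$. Passing to the random vector $e_i$ costs $O(d^{-1/2})$ in expectation. Consequently,

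$$\mathbb E\sum_{i\le k}\big|e_i^\top J(H,\dots,H)e_i-1/h_i\big|=O(\epsilon+T/\sqrt d).\tag{8}$$

Fix an outcome with a good transcript for which the sums in (7) and (8) are at most three times their means. Inequality (6) with $Z_t=Z^\circ$ gives the accuracy assertion.

Finally, represent Hermitian $H_t$ of size $T+1$ by real symmetric matrices of size $2T+2$, and pad them with $mI$. Over $\mathbb C$, these are simultaneously unitarily equivalent to $H_t\oplus\overline{H_t}\oplus mI$. The assertion about the values follows from (4) and (6). ∎

### A.3 Rotating the Curvature

**Lemma A.3.** *Let $M(w)$ be a matrix polynomial with real coefficients, and let $\Theta$ be diagonal with entries in $(0,\pi)$. Suppose that $\operatorname{Im}v^*e^{i\Theta}M(w)v\ge0$ for all complex $v$ and all $|w|\le1$. Then, for real $v$ and $0\le r<1$,*

$$v^\top M(r)v\ge v^\top e^{-\ell\Theta/2}M(0)e^{-\ell\Theta/2}v,\qquad\ell=\frac2\pi\log\frac{1+r}{1-r}.$$

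*In particular, if $M$ is constant, then $v^\top Mv\ge0$.*

*Proof.* For real $\xi$, consider

$$n(\zeta)=\xi^\top e^{\zeta\Theta/2}M\big(\tanh(\pi\zeta/4)\big)e^{\zeta\Theta/2}\xi$$

on the strip $0\le\operatorname{Im}\zeta\le1$, where $|\tanh(\pi\zeta/4)|\le1$. It is real on the real axis. On the upper boundary it equals $u^*e^{i\Theta}Mu$ with $u=e^{\zeta\Theta/2}\xi$, so its imaginary part is nonnegative.

Since $|n(\zeta)|=O(e^{\|\Theta\||\zeta|})$ and $\|\Theta\|<\pi$, the Phragmén–Lindelöf principle gives $\operatorname{Im}n\ge0$ throughout the strip. By the Cauchy–Riemann equations, $n$ is nondecreasing on the real axis. Compare $n(\ell)$ with $n(0)$ for $\xi=e^{-\ell\Theta/2}v$. For the last assertion, let $r\to1$. ∎

The *transfer function* of a linear model is

$$p(\sigma)=j\big(h(\sigma),\dots,h(\sigma)\big),\qquad h(\sigma)=\frac{1+\sigma}{1+\sigma/\kappa}.$$

It is holomorphic for $\operatorname{Re}\sigma>0$ and real for $\sigma>0$. The function $h$ maps $(0,\infty)$ onto $(1,\kappa)$.

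**Proposition A.4.** *Let $\phi\in(0,\pi)$. Suppose that every value $z$ of a linear model satisfies $\operatorname{Im}(e^{i\phi}z)>0$, and that $|p|\le B_0$ on $(0,\infty)$. Then $\operatorname{Re}p\ge0$ on the right half-plane.*

*Suppose also that $T^{2\theta/\pi}\le\omega\kappa$, with $0<\theta\le\pi/2$ and $\omega\le1$. For $\sigma\in\Sigma_\theta$ in a compact subset $K$ of the open right half-plane,*

$$\operatorname{Im}\big(e^{i\phi}p(\sigma)\big)\ge-C_KB_0\,\omega^{2/3}|\operatorname{Im}\sigma|,$$

*where $C_K$ depends only on $K$.*

*Proof.* **Coordinates.** Set $v_0=x$, and for $1\le t\le T$ set

$$u_t=g_t-y_t,\qquad v_t=y_t-g_t/\kappa .$$

Since $u_t+\kappa v_t=(\kappa-1)y_t$, induction rewrites (3) as

$$(y_{T+1},-u_1,\dots,-u_T)=M(v_0,\dots,v_T).$$

Here $M$ is real, and its lower right $T\times T$ block $\Phi$ is lower triangular with diagonal entries $\kappa$.

For vector-valued variables, if $\langle v_t,u_t\rangle$ is real and nonnegative, then $g_t=H_ty_t$ for some admissible Hermitian $H_t$. Indeed, for $e=g_t-\frac{\kappa+1}2y_t$, the condition says that $\langle e,y_t\rangle$ is real and $\|e\|\le\frac{\kappa-1}2\|y_t\|$. A scaled Householder reflection then maps $y_t$ to $e$.

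**Separation.** Let $v_0,\dots,v_T$ range over $\mathbb C^{T+1}$ with $\sum\|v_t\|^2=1$, and put $q_t=\langle v_t,(Mv)_t\rangle$. The set of tuples $(q_0,\dots,q_T)$ is compact and convex, since it is a linear image of the Gram matrices of trace one. It is disjoint from the closed convex cone

$$\{\operatorname{Im}(e^{i\phi}q_0)\le0,\quad q_1,\dots,q_T\in(-\infty,0]\}.$$

Indeed, the last conditions give $g_t=H_ty_t$. Then $x\ne0$, since otherwise all variables vanish, and $q_0/\|x\|^2$ is a value of the model.

There is therefore a functional $\sum_t\operatorname{Im}(\Lambda_tq_t)$ that is positive on the compact set and nonpositive on the cone. Necessarily $\Lambda_0\in[0,\infty)e^{i\phi}$ and $\operatorname{Im}\Lambda_t\ge0$. After a small perturbation and normalization, we may assume that $\Lambda_0=e^{i\phi}$ and $\Lambda_t=|\Lambda_t|e^{i\theta_t}\neq0$ with $\theta_t\in(0,\pi)$.

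Rescale $u_t$ and $v_t$ by $|\Lambda_t|^{1/2}$. This preserves the triangular form and diagonal of $\Phi$. With $\theta_0=\phi$, we obtain

$$\operatorname{Im}\sum_{t=0}^Te^{i\theta_t}\,\overline{v_t}\,(Mv)_t\ge0\qquad(v\in\mathbb C^{T+1}).\tag{9}$$

Replacing $v$ by $\bar v$ shows that (9) also holds with every $\theta_t$ replaced by $\pi-\theta_t$.

**An energy bound.** Take $x=1$ and $g_t=h(\sigma)y_t$, and write $v(\sigma)=(v_1,\dots,v_T)$. Then $u=\sigma v(\sigma)$ and $y_{T+1}=p(\sigma)$. Lemma A.3 gives $M+M^\top\succeq0$, so

$$\operatorname{Re}\sigma\,\|v(\sigma)\|^2\le\operatorname{Re}p(\sigma).\tag{10}$$

This proves the first assertion. By Harnack's inequality, it also gives $\|v(\sigma)\|^2=O_K(B_0)$ on $K$.

**Queries with small angles.** Define the matrix polynomial $\Phi(w)_{ts}=w^{t-s}\Phi_{ts}$. For $|w|=1$, it is conjugate to $\Phi$ by a diagonal unitary matrix. By (9) and the maximum principle, it satisfies the hypothesis of Lemma A.3. Moreover, $\Phi(0)=\kappa I$.

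Take $r=1-1/(2T)$ and $R=\operatorname{diag}(r^t)$. Then $\frac12I\preceq R\preceq I$ and $\Phi(r)=R\Phi R^{-1}$. Apply Lemma A.3 to the real and imaginary parts of $Rv$, for any $v\in\mathbb C^T$:

$$\|v\|\|\Phi v\|\ge\operatorname{Re}(Rv)^*\Phi(r)Rv\ge\frac\kappa4\sum_t(4T)^{-2\theta_t/\pi}|v_t|^2 .$$

The same holds with $\pi-\theta_t$. Thus, if $\mathcal I$ is either $\{t\ge1:\theta_t\le\theta\}$ or $\{t\ge1:\theta_t\ge\pi-\theta\}$, then

$$\sum_{t\in\mathcal I}|v_t|^2\le16\,\omega\|v\|\|\Phi v\|.\tag{11}$$

Let $S=\omega^{-2/3}$ and apply (11) to $v=v(\sigma)-v(S)$. By (10), $\|v(S)\|^2\le B_0/S$. The two trajectories have the same input, so $\Phi v=Sv(S)-\sigma v(\sigma)$, which has norm $O_K(\sqrt{B_0S})$. Hence

$$\sum_{t\in\mathcal I}|v_t(\sigma)|^2=O_K\big(\omega B_0\sqrt S+B_0/S\big)=O_K(B_0\omega^{2/3}).\tag{12}$$

Finally, (9) gives

$$\operatorname{Im}\big(e^{i\phi}p(\sigma)\big)\ge\sum_{t\ge1}\operatorname{Im}(e^{i\theta_t}\sigma)\,|v_t(\sigma)|^2 .$$

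For $\sigma\in\Sigma_\theta$, every coefficient on the right is at least $-|\operatorname{Im}\sigma|$. The negative coefficients have indices in one of the two sets $\mathcal I$. Now use (12). ∎

### A.4 Proof of Theorem 3.2

We will choose $k$ depending on $L$ and $\delta$, and then choose $c$ small. We may assume that $\kappa\ge1/c$, since otherwise there is nothing to prove.

Let $\sigma_i=1+1/i$ and $p_0(\sigma)=1/(1+\sigma)$. Apply Proposition A.2 with $h_i=h(\sigma_i)$. Since $|1/h_i-p_0(\sigma_i)|\le1/\kappa$, we get

$$\eta=O_{k,L}(\sqrt{c/T}),\qquad|p(\sigma_i)-p_0(\sigma_i)|=O_{k,L}(\sqrt c)\quad(i\le k).\tag{13}$$

All values of the model have modulus at most $L+1$.

For scalar arguments in $[1,\kappa]$, the function $j$ is affine in each variable. Each partial derivative therefore has modulus at most $2(L+1)/(\kappa-1)$. For small $c$, we have $|p(\sigma_1)-p(\sigma_2)|\ge1/20$, while $|h_1-h_2|\le2$. This proves $T\ge c\kappa$.

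Now suppose that $T^{2\theta/\pi}\le c\kappa$. Replace $\theta$ by $\max\{\theta,1/\log(eT)\}$. This enlarges the lens and leaves $T^{2\theta/\pi}\le2c\kappa$. With $\lambda=\tan(\theta/2)$, we now have $\eta/\lambda=O_{k,L}(\sqrt c)$.

Assume that $z_0\in\mathcal L_\theta(\delta,1-\delta)$ lies outside $\mathcal W$. There are real $A,B$ with $\max(|A|,|B|)=1$ such that

$$A\operatorname{Re}(z-z_0)+B\operatorname{Im}(z-z_0)/\lambda\ge0\quad\text{on }\mathcal W .$$

The left side equals $-\delta/2$ at one of the points $z_0\pm\delta/2$, $z_0\pm i\lambda\delta/2$. Call that point $z_1$. It lies in $\mathcal L_\theta(\delta/2,1-\delta/2)$.

Let $\tau=\delta/(4L+8)$. Add $\tau(L+1\pm\operatorname{Re}z)$ to the separating function, using the sign of $A$, or either sign if $A=0$. The result has the form

$$\Gamma(z)=A'\operatorname{Re}z+B\operatorname{Im}z/\lambda+A'',\qquad\tau\le|A'|\le2,\quad|A''|\le2,$$

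and satisfies $\Gamma\ge\tau$ on $\mathcal W$ and $\Gamma(z_1)\le-\delta/4$. For small $c$, it is positive on all values of the model.

Choose $\phi\in(0,\pi)$ with $\cot\phi=B/(\lambda A')$. Then

$$\operatorname{Im}\big(e^{i\phi}(A'z+A'')\big)=\Gamma(z)\sin\phi,\qquad1/\sin\phi=O_{L,\delta}(1/\lambda).$$

Thus Proposition A.4 applies to the linear model $A'j+A''I$, with $B_0=2L+4$ and $\omega=2c$.

Let $K$ be the image under $z\mapsto1/z-1$ of the disc with diameter $[\delta/2,1-\delta/2]$. It is a closed disc in the open right half-plane, symmetric about the real axis. The point $\sigma^*=1/z_1-1$ lies in $K\cap\Sigma_\theta$, so $|\operatorname{Im}\sigma^*|=O_\delta(\lambda)$. Proposition A.4 yields

$$\Gamma(p(\sigma^*))\ge-O_{L,\delta}(c^{2/3}).\tag{14}$$

It also gives $A'\operatorname{Re}p+A''\ge0$ on the right half-plane. Together with $|p(1)|\le L+1$, this places $p$ in a locally bounded family of holomorphic functions depending only on $L$ and $\delta$.

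The points $\sigma_i$ accumulate at $1$. By Montel's theorem and the identity theorem, for every $\delta'>0$ there is $k$ such that any member of this family within $1/k$ of $p_0$ at $\sigma_1,\dots,\sigma_k$ satisfies

$$|p-p_0|+|p'-p_0'|\le\delta'\quad\text{on }K .$$

By (13), this applies once $c$ is small. Since $p-p_0$ is real on the real axis, it also gives $|\operatorname{Im}(p-p_0)(\sigma^*)|\le\delta'|\operatorname{Im}\sigma^*|$. Using $p_0(\sigma^*)=z_1$, we conclude that

$$\Gamma(p(\sigma^*))\le-\delta/4+O_\delta(\delta').$$

Choose $\delta'$ so that the right side is at most $-\delta/8$, then choose $k$, and then $c$. This contradicts (14). ∎

## Appendix B: Analysis of Algorithm 1

Take $n=\lceil(\tau\lambda)^{-1}\log(2/(\epsilon\tau))\rceil$, so that $2\rho^n\le\epsilon\tau$. Once $\tau$ is fixed in terms of $\delta$, the number $n+1$ of queries has the claimed size. The update maps are linear, and each new query depends nontrivially on the previous gradient answer. Hence the solver is regular.

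### B.1 An Inequality for the Averaging Window

Let $\tilde q=q/\rho$. Let $\Psi$ be the $n\times n$ lower triangular Toeplitz matrix with symbol $\kappa(1-\tilde qe^{i\omega})^\nu$.

**Lemma B.1.** *If $\tau$ is sufficiently small in terms of $\delta$ alone, then*

$$v^*\Psi v-\frac{|a^\top v|^2}{1+\delta}\in\Sigma_\theta\qquad(v\in\mathbb C^n).$$

*Proof.* We have $1-\tilde q\ge(1-\tau)\lambda$. Put $z=(1-\tilde qe^{i\omega})/(1-\tilde q)$ and $\psi=|\arg z|$. Since $\operatorname{Re}z\ge1$, concavity of the sine gives

$$m(\omega):=\operatorname{Im}\big(e^{i\theta}\kappa(1-\tilde qe^{i\omega})^\nu\big)\ge(1-\tau)\sin(\theta-\nu\psi)\ge(1-\tau)\Big(1-\frac{2\psi}\pi\Big)\sin\theta .$$

Also,

$$\Big(1-\frac{2\psi}\pi\Big)^{-1}\le1+\frac\pi2\tan\psi\le1+\frac{\pi|1-e^{i\omega}|}{2(1-\tau)\lambda}.$$

Extend $a$ to $\mathbb Z$ by $a_t=a_n\rho^{n-t}$ for $t\le n$ and $a_t=a_nq^{t-n}$ for $t>n$. Since $\rho^{2n}\le\tau$, we have $a_n^2\le2\tau\lambda/(1-\tau)$. Summing geometric series gives

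$$\sum_{t\in\mathbb Z}a_t^2\le\frac{1+2\tau}{1-\tau},\qquad\sum_{t\in\mathbb Z}(a_{t+1}-a_t)^2\le\frac{4\tau\lambda^2}{1-\tau}.$$

Use normalized measure on the circle. Parseval's identity and Cauchy–Schwarz yield $\sin\theta\int|\hat a|^2/m\le1+O(\sqrt\tau)$, which is at most $1+\delta$ for small $\tau$. Extending $v$ by zero, we obtain

$$\sin\theta\,|a^\top v|^2\le(1+\delta)\int m|\hat v|^2=(1+\delta)\operatorname{Im}\big(e^{i\theta}v^*\Psi v\big).$$

This inequality, applied to $v$ and to $\bar v$, proves the lemma. ∎

### B.2 Proof of Theorem 3.3

**Accuracy and Lipschitzness.** The function $\varphi(y)=\|y\|^2/2-F(y)/\kappa$ is convex and $b$-smooth, and $v_t=\nabla\varphi(y_t)$. Let $y^*=\nabla F^*(x)$ and $v^*=\nabla\varphi(y^*)=y^*-x/\kappa$.

The errors $e_t=\|v_t-v^*\|$ satisfy $e_t\le\sum_kw_kq^ke_{t-k}$, with $e_s\le\|y^*\|$ for $s\le0$. Induction gives $e_t\le q^t\|y^*\|$. Since $q\le\rho$,

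$$\|Y_F(x)-y^*\|\le\sum_ta_t^2\rho^t\|y^*\|\le2\rho^n\|y^*\|\le\epsilon\|x-\nabla F(0)\|.$$

Similarly, induction and $1/\kappa+b=1$ show that $y_t$ is $1$-Lipschitz and $v_t$ is $b$-Lipschitz in $x$. Thus $Y_F$ is $1$-Lipschitz.

**The range.** Put $u_t=\nabla F(y_t)-y_t=(\kappa-1)(y_t-v_t/b)$ and $z=\sum_ta_t^2v_t$. The iteration can be written

$$(a_tu_t)_t+\Psi(a_tv_t)_t=(ba_tx)_t+\text{terms independent of }x.\tag{15}$$

Take the inner product with $(a_tv_t)_t$ and apply Lemma B.1 in each coordinate. Every complex solution of the homogeneous version of (15) then satisfies

$$\langle z,x\rangle-\frac{\|z\|^2}{\Delta}-Q\in\Sigma_\theta,\qquad\Delta=b(1+\delta),\quad Q=\frac1b\sum_ta_t^2\langle v_t,u_t\rangle .\tag{16}$$

Apply this to derivatives in a complex unit direction $\xi$. They satisfy $\dot u_t=(H_t-I)\dot y_t$ and $\dot v_t=(I-H_t/\kappa)\dot y_t$, so $Q\ge0$. With $\zeta=\langle\xi,\dot z\rangle$, we have $\|\dot z\|\ge|\zeta|$, and therefore $\zeta-|\zeta|^2/\Delta\in\Sigma_\theta$. Consequently,

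$$\mathcal W\subset\mathcal L_\theta(1/\kappa,1/\kappa+\Delta)\subset\mathcal L_\theta(0,1+\delta).$$

This proves part 2. It also shows that $Y_F$ is $1/\kappa$-strongly monotone, which completes part 1.

**Finite cycles.** Run the algorithm on inputs $x^l$, $l\in\mathbb Z/N$. Sum the standard inequality

$$\varphi(y')\ge\varphi(y)+\langle\nabla\varphi(y),y'-y\rangle+\tfrac1{2b}\|\nabla\varphi(y')-\nabla\varphi(y)\|^2$$

around the cycle $(y_t^l)_l$ in either direction. This gives

$$\sum_l\langle v_t^l,u_t^l-u_t^{l\pm1}\rangle\ge0.\tag{17}$$

Take the unitary Fourier transform in $l$, and denote modes by a subscript $j$. Each mode $1\le j<N$ solves the homogeneous version of (15), so it satisfies (16). Put $\phi=\pi/N$ and write

$$1-e^{2\pi ij/N}=s_j(1-it_j),\qquad s_j>0,\quad|t_j|\le\cot\phi .$$

By (17), $\sum_js_j\operatorname{Re}[(A-iBt_j)Q_j]\ge0$ whenever $A\ge B\ge0$. If also $B\cot\phi\le A\cot\theta$, then $\operatorname{Re}[(A-iBt_j)\,\cdot\,]$ is nonnegative on $\Sigma_\theta$. Under these conditions, (16) gives

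$$\sum_js_j\operatorname{Re}\Big[(A-iBt_j)\Big(\langle z_j,x_j\rangle-\frac{\|z_j\|^2}\Delta\Big)\Big]\ge0.\tag{18}$$

The cycle sum of $z+\alpha x$ is $\sum_js_j\big(\alpha\|x_j\|^2+\operatorname{Re}[(1-it_j)\langle z_j,x_j\rangle]\big)$. Subtracting the left side of (18) leaves

$$\sum_js_j\Big(\alpha\|x_j\|^2+\frac A\Delta\|z_j\|^2+\operatorname{Re}\big[(1-A-i(1-B)t_j)\langle z_j,x_j\rangle\big]\Big).$$

Every summand is nonnegative if

$$(1-A)^2+(1-B)^2\cot^2\phi\le4A\alpha/\Delta.\tag{19}$$

For $\theta\le\phi$, take $A=B=1$. For $\theta>\phi$, the hypothesis forces $\alpha>0$, and we take $A=\sin\theta/\sin\phi$ and $B=\cos\theta/\cos\phi$. These satisfy the conditions for (18), and (19) becomes

$$\frac{\sin^2\frac{\theta-\phi}2}{\sin\theta\sin\phi}\le\frac\alpha\Delta,\qquad\text{that is,}\qquad\sqrt{1+\Delta/\alpha}\,\sin\frac{\theta-\phi}2\le\sin\frac{\theta+\phi}2 .$$

This is equivalent to $\theta\le\theta_N(1+\Delta/\alpha)$. It holds because $\Delta\le1+\delta$ and $\theta_N$ is decreasing. Adding $x/\kappa$ preserves cyclic monotonicity, which proves part 3. ∎

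## Appendix C: Proof of Proposition 3.1

Start with $F(y)=\frac34\|y\|^2$ and $\kappa>3/2$. The iterates are

$$y_t(x)=\frac23\Big(1-\prod_{s=1}^t\Big(1-\frac3{2s}\Big)\Big)x .$$

For $x\ne0$ they are distinct, and for $t\ge1$ the coefficient exceeds $2/3$.

Fix $x_0\neq0$. By Lemma A.1, we may prescribe strictly admissible Hessians $H_t$ at $y_t(x_0)$, $1\le t<T$, without changing this trajectory. For large $\|x\|$, the output Jacobian remains a positive multiple of $I$. At $x_0$, it is given by

$$J_1=I,\qquad J_{t+1}=J_t+\frac{I-H_tJ_t}{t+1}.$$

An injective $C^1$ map of the plane cannot have Jacobian determinants of both signs. By continuity, it suffices to find admissible $H_t$ with $\det(J_T+\alpha I)<0$.

Choosing $H_t=I$ keeps $J_t=I$. As $T\to\infty$, the final steps can therefore form an Euler scheme with vanishing mesh for

$$\dot J=I-H(s)J,\qquad J(0)=I,$$

over any fixed time interval and for any piecewise continuous admissible $H(s)$.

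For time $\pi/\sqrt\kappa$, take $H(s)=I+(\kappa-1)n(s)n(s)^\top$, where $n(s)$ is the second basis vector rotated by the angle $\sqrt\kappa\,s$. Passing to the rotating frame shows that the homogeneous propagator over this interval is

$$-e^{-\pi/\sqrt\kappa}\exp\left(-\pi\begin{pmatrix}0&-1\\1&(\kappa-1)/\sqrt\kappa\end{pmatrix}\right).$$

As $\kappa\to\infty$, the displayed $2\times2$ matrix has eigenvalues tending to $0$ and $\infty$, with eigenspaces tending to the first and second coordinate axes. The forcing term contributes at most $\pi/\sqrt\kappa$ in norm. Hence the resulting $J$ tends to $\operatorname{diag}(-1,0)$.

Now take $H=I$ for time $-\log(1-a)$, where $a=(1-\alpha)/4$. The final value of $J+\alpha I$ tends to

$$\operatorname{diag}\big(-(1-\alpha)/2,\ a+\alpha\big),$$

whose determinant is negative. Choose $\kappa$ large, and then $T$ large. ∎
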